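\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsfonts, amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sel}{sel}

\begin{document}
\begin{center}
{\bf \large Karamardian Matrices of a Given Rank: The Limits of Classification}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A real square matrix $A$ is called a Karamardian matrix if the cone $K$ of nonnegative vectors in its range is nonzero, and the complementarity problem LCP$(A,K,q)$ has only the zero solution for $q=0$ and for some $q$ interior to the dual cone. Sivakumar, Sushmitha and Wendler classified such matrices of rank one and of order two, and asked whether every $P_{\#}$-matrix with $K\neq\{0\}$ is Karamardian. We answer this question in the negative and find all the range spaces for which the answer is affirmative. We then determine how large a classification must be in higher rank. For each fixed $r\geq 3$, the least sum of degrees of a family of polynomials whose signs decide the Karamardian property of $n\times n$ matrices of rank $r$ is $\Theta(n^{r^2-r})$, as $n\to\infty$. This remains true if only $P_{\#}$-matrices are considered. A rational matrix of rank $r$ and encoding length $\ell$ can be tested in time $\ell^{O(r^2)}$. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor for all large $r$, even for triangular $P_{\#}$-matrices. For triangular $P_{\#}$-matrices of nullity one, the test is NP-hard.
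\end{abstract}

{\bf AMS Subject Classification (2020):} 15A09, 90C33, 68Q17

{\bf Keywords:} Linear complementarity problem; Karamardian matrix; $P_{\#}$-matrix; polyhedral cone; sign conditions; Exponential Time Hypothesis.

\section{Introduction and Motivation}
We write $R(A)$ and $N(A)$ for the range space and the null space of a real matrix $A$. Inequalities between vectors are read entrywise, and $x*y$ is the entrywise product. The vector of ones is $e$, the coordinate vectors are $e_i$, the Euclidean norm is $|\cdot|$, and $t_+=\max\{t,0\}$.

Let $C\subseteq\R^k$ be a pointed polyhedral cone with dual cone $C^*$. Given $M\in\R^{k\times k}$ and $q\in\R^k$, the {\it linear complementarity problem} LCP$(M,C,q)$ asks for a vector $z$ with
\begin{center}
$z\in C,~Mz+q\in C^*$ and $z^T(Mz+q)=0.$
\end{center}
For $C=\R^k_+$ this is the standard problem LCP$(M,q)$. If the standard problem is solvable for every $q$, then $M$ is a {\it $Q$-matrix}. It is uniquely solvable for every $q$ precisely when $M$ is a {\it $P$-matrix}, that is, when $z*Mz\leq 0$ forces $z=0$ \cite{cps}. The following sufficient condition is classical.

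\begin{thm}(\cite{kar})\label{karthm}
If zero is the only solution of LCP$(M,0)$, and of LCP$(M,d)$ for some $d>0$, then $M$ is a $Q$-matrix.
\end{thm}

Let us call $d\in\inte(C^*)$ a {\it witness} for $(M,C)$ if LCP$(M,C,d)$ has only the zero solution. The pair $(M,C)$ will be called {\it regular} if $C\neq\{0\}$, the homogeneous problem LCP$(M,C,0)$ has only the zero solution, and a witness exists. Following Sivakumar, Sushmitha and Wendler \cite{ssw}, $A\in\R^{n\times n}$ is a {\it Karamardian matrix} if $(A,K)$ is regular, where
$$K=K_A:=\R^n_+\cap R(A).$$
The corresponding extension of $P$-matrices was studied in \cite{rajkcs,ijkcs}: $A$ is a {\it $P_{\#}$-matrix} if $x\in R(A)$ and $x*Ax\leq0$ force $x=0$. Our starting point is the next result.

\begin{thm}(\cite[Theorem 3.10, Remark 3.26 and Theorem 3.28]{ssw})\label{known}
Let $K\neq\{0\}$.\\
$(a)$ If $A$ has rank one, then $A$ is Karamardian if and only if its trace is positive.\\
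$(b)$ A $P_{\#}$-matrix $A$ is Karamardian if it is invertible, or has rank one, or satisfies $A^2=\alpha A$ with $\alpha>0$.
\end{thm}

The Karamardian matrices of order two are also classified in \cite{ssw}, through the signs of the entries, the trace and the determinant. Two questions arise. The first is posed in \cite[Remark 3.26]{ssw}: can the extra hypotheses in $(b)$ be dropped? The second is whether a classification by signs is possible in higher rank, and how large it has to be. We obtain the following answers.

\begin{enumerate}
\item The hypotheses in $(b)$ cannot be dropped. The $P_{\#}$-matrices with a given range $V$, where $K\neq\{0\}$, are all Karamardian exactly when $V$ restricts to a line on the support of each extreme ray of $K$ (Theorem \ref{ranges}). In fact, every linear complementarity problem over a pointed polyhedral cone is, in suitable coordinates, the problem over $K$ of a triangular $P_{\#}$-matrix (Theorem \ref{universal}).
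\item For fixed $r\geq3$ and large $n$, a smallest classification of the Karamardian matrices of order $n$ and rank $r$ by signs of polynomials has total degree $\Theta(n^{r^2-r})$. Restricting to $P_{\#}$-matrices saves at most a factor depending on $r$ (Theorem \ref{main}). This is our main result.
\item Rational matrices of fixed rank $r$ can be tested in polynomial time, with exponent $O(r^2)$. Under the Exponential Time Hypothesis, an exponent of order $r^2$ is necessary for large $r$, even for triangular $P_{\#}$-matrices. In nullity one, the test is NP-hard for such matrices (Theorem \ref{time}).
\end{enumerate}

Let us place these statements in perspective. Apart from \cite{ssw}, the closest work known to us concerns the standard problem. Pratihar, Gowda and Sivakumar \cite{pgs} describe the $Q$-matrices of order two, and those in certain banded classes, by sign patterns and determinants. In particular, a triangular matrix is a $Q$-matrix if and only if its diagonal is positive. Our third result shows how differently triangular matrices behave over $K$. Ghorbal and Kozaily \cite{gk} characterize the $Q$-matrices of order three, Morris \cite{morris} showed that the signs of minors do not determine the $Q$-property in general, and Naiman and Stone \cite{ns} give a finite test for it. Recognition of $P$-matrices and of several related classes is co-NP-complete \cite{coxson,tseng}. None of these results gives a lower bound for Karamardian matrices of prescribed rank.

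The article is organized as follows. Section \ref{secphash} deals with $P_{\#}$-matrices. In Section \ref{secsigns} we prove the matching bounds for classifications. Section \ref{sectime} treats running time.

\section{$P_{\#}$-Matrices and the Karamardian Property}\label{secphash}

\subsection{Preliminary Observations}
Recall that $d\in\inte(C^*)$ if and only if $d^Tz>0$ for all nonzero $z\in C$. If $C=\{z:Uz\geq0\}$, then $C^*$ is generated by the rows of $U$. If $C=\R^n_+\cap V$ for a subspace $V$, then $C^*=\R^n_++V^{\perp}$ and $\inte(C^*)=\inte(\R^n_+)+V^{\perp}$. The following change of coordinates will be used repeatedly.

\begin{lem}\label{coord}
Let $U\in\R^{n\times k}$ have independent columns and let $C\subseteq\R^k$ be a pointed polyhedral cone. Then $Uz$ solves LCP$(A,UC,q)$ if and only if $z$ solves LCP$(U^TAU,C,U^Tq)$. Further, $(A,UC)$ is regular if and only if $(U^TAU,C)$ is regular.
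\end{lem}
\begin{proof}
One has $y\in(UC)^*$ if and only if $U^Ty\in C^*$, and likewise for the interiors. Also, $U^T$ is onto.
\end{proof}

\subsection{Ranges on Which Every $P_{\#}$-Matrix is Karamardian}
We settle the question of \cite{ssw} for each range space separately.

\begin{thm}\label{ranges}
Let $V$ be a subspace of $\R^n$ with $K=V\cap\R^n_+\neq\{0\}$. The following statements are equivalent:\\
$(a)$ Every $P_{\#}$-matrix with range $V$ is Karamardian.\\
$(b)$ Whenever $g$ generates an extreme ray of $K$, each vector of $V$ agrees with a multiple of $g$ on the support of $g$.\\
$(c)$ For every $P_{\#}$-matrix $A$ with range $V$ and every $q$, LCP$(A,K,q)$ has a unique solution.\\
If $(b)$ fails, then $(a)$ fails for a rank one perturbation of the orthogonal projection $\Pi$ onto $V$.
\end{thm}
\begin{proof}
$(b)\Rightarrow(c)$: Let $g_1,\dots,g_k$ generate the distinct extreme rays of $K$. If two of their supports met, then $(b)$, applied to each of the two vectors, would make them proportional. So the supports are disjoint. Put $U=(g_1,\dots,g_k)$ and $M=U^TAU$. For $x=Uz$, the vector $Ax$ equals some $c_jg_j$ on the support of $g_j$, and then $(Mz)_j=c_j|g_j|^2$. Hence $z*Mz\leq0$ gives $x*Ax\leq0$, and so $z=0$. Thus $M$ is a $P$-matrix and Lemma \ref{coord} applies.

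$(c)\Rightarrow(a)$: This is immediate.

$(a)\Rightarrow(b)$: Suppose that $(b)$ fails for $g$. As $g$ is extreme, its multiples are the only vectors of $V$ that vanish outside its support. So the vectors $\Pi e_l$ with $g_l=0$ span $V\cap g^{\perp}$. One of them, say $y$, does not vanish on the support of $g$, since $(b)$ fails. We have $y\in K^*$ and $g^Ty=0$, so that $g_i>0$ and $y_i>0$ for some $i$. Define
$$A=(I+we_i^T)\Pi,\qquad w=(y-g)/g_i\in V.$$
For $x\in V$ one has $Ax=x+x_iw$ and $(Ax)_i=x_iy_i/g_i$. If $x*Ax\leq0$, then $x_i=0$, whence $Ax=x$ and $x=0$. In particular, $A$ is injective on $V$. Hence $R(A)=V$ and $A$ is a $P_{\#}$-matrix. Since $Ag=y$, the vector $g$ solves the homogeneous problem.
\end{proof}

\begin{ex}
Condition $(b)$ holds if $V$ is a line or the whole space, so there is no counterexample of order at most two. Let
$$A=\begin{pmatrix}1&0&0\\3&1&0\\-2&-1&0\end{pmatrix},\qquad U=\begin{pmatrix}1&1\\1&0\\0&1\end{pmatrix},\qquad U^TAU=\begin{pmatrix}5&4\\-2&-1\end{pmatrix}.$$
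Here $R(A)=\{x:x_1=x_2+x_3\}$ and $K=U\R^2_+$. The inequality $x*Ax\leq0$ gives $x_1=x_2=0$, so $A$ is a $P_{\#}$-matrix. Having a negative row, $U^TAU$ is not a $Q$-matrix. By Theorem \ref{karthm} and Lemma \ref{coord}, $A$ is not Karamardian.
\end{ex}

\subsection{Triangular $P_{\#}$-Matrices}
The example above belongs to the following class.

\begin{defn}
$\T(n,r)$ is the set of lower triangular matrices of order $n$ whose first $r$ diagonal entries equal $1$ and whose last $n-r$ columns are zero.
\end{defn}

\begin{rem}\label{pad}
Each $A\in\T(n,r)$ is a $P_{\#}$-matrix of rank $r$. Indeed, $x*Ax\leq0$ gives $x_1=\dots=x_r=0$ in turn, and these coordinates determine a vector of $R(A)$. Also, if $K_A\neq\{0\}$, then $I_a\oplus A\in\T(n+a,r+a)$ is Karamardian if and only if $A$ is, since the complementarity problems split into two blocks.
\end{rem}

Our next result shows that the $P_{\#}$-property, by itself, places no restriction on the problem over $K$.

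\begin{thm}\label{universal}
Let $C=\{z\in\R^k:Wz\geq0\}$, where $W\in\R^{m\times k}$ has rank $k$, and let $M\in\R^{k\times k}$. There exist $A\in\T(m+3k,2k)$ and a matrix $U$ with independent columns such that $K_A=UC$ and $U^TAU=M$. In particular, $A$ is Karamardian if and only if $(M,C)$ is regular. For rational data, $A$ is computable in polynomial time.
\end{thm}
\begin{proof}
Split the rows of $W$ into an invertible matrix $W_0$ and a matrix $W_1$. Put
$$U=\begin{pmatrix}W_0\\0\\W_1\\W_0\\0\end{pmatrix},\quad U'=\begin{pmatrix}0\\I\\0\\I\\-I\end{pmatrix},\quad E=(W_0^T)^{-1}(M-U^TU),$$
and $A=\big((U+U'E)W_0^{-1},~U',~0\big)$. Then $A\in\T(m+3k,2k)$, and $R(A)$ consists of the vectors $Uz+U'\zeta$. Such a vector is nonnegative exactly when $\zeta=0$ and $z\in C$. Finally, $AU=U+U'E$ and $U^TU'=W_0^T$, so that $U^TAU=M$.
\end{proof}

For a special class of matrices, which will appear in Section \ref{sectime}, nullity one is enough.

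\begin{pro}\label{nullone}
Let $M\in\R^{k\times k}$ have first row $(-1,1,0,\dots,0)$, and let its trailing principal submatrix of order $k-2$ be lower triangular with unit diagonal. Then there is $A\in\T(k+3,k+2)$ which is Karamardian if and only if $(M,\R^k_+)$ is regular. For rational $M$, it is computable in polynomial time.
\end{pro}
\begin{proof}
Write the variables as $(z_1,z_2,x)$, and their image under $M$ as $(z_2-z_1,f,F)$. Let $\tilde f,\tilde F$ result from $f,F$ on replacing $z_2$ by $z_3-z_1$. For $v=(z_1,z_3,x,z_2)$, define
$$Tv=(z_1,~z_3-3z_1,~\tilde F,~z_2+\tilde f-2z_3+4z_1),\qquad \lambda^Tv=z_1+z_2-z_3.$$
Then $T$ is lower triangular with unit diagonal. The map $E(z_1,z_2,x)=(z_1,z_1+z_2,x,z_2)$ takes $\R^k_+$ onto $C_0=\{v\geq0:\lambda^Tv=0\}$, and $E^TTE=M$. By Lemma \ref{coord}, we may work with $(T,C_0)$.

Let $\mu$ be the largest absolute value of an entry of $T$, and put
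$$A=\begin{pmatrix}T&0&0\\5\mu e^T&1&0\\ \lambda^TT+5\mu e^T&1&0\end{pmatrix}.$$
Its range consists of the vectors $(v,s,\lambda^Tv+s)$, and $N(A^T)$ is spanned by $(\lambda,1,-1)$. Let $d=(d',d'',d''')\geq0$. A vector of the range solves LCP$(A,K,d)$ if and only if, for some real $\eta$,
\begin{align}
0\leq v&\perp Tv+d'-\eta\lambda\geq0,\label{n1}\\
0\leq s&\perp 5\mu e^Tv+s+d''-\eta\geq0,\label{n2}\\
0\leq\lambda^Tv+s&\perp\lambda^TTv+5\mu e^Tv+s+d'''+\eta\geq0.\label{n3}
\end{align}
The second expression in \eqref{n3} is at least $2\mu e^Tv+\eta$. The solutions of LCP$(T,C_0,d')$ are given by \eqref{n1} together with $\lambda^Tv=0$.

Let $v\neq0$ satisfy \eqref{n1}. At its first nonzero coordinate $i$, one has $\eta\lambda_i=v_i+d'_i>0$, so $\eta\neq0$. If $\eta\lambda^Tv\leq0$, then there is also $j$ with $v_j>0$ and $\eta\lambda_j=-|\eta|$, so that $|\eta|\leq-(Tv)_j$. Thus
\begin{equation}\label{n4}
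\eta\lambda^Tv\leq0\ \Longrightarrow\ |\eta|\leq\mu e^Tv.
\end{equation}
It follows that a nonzero solution $v$ of LCP$(T,C_0,d')$ satisfies \eqref{n1}--\eqref{n3} with $s=0$.

Conversely, let $(v,s)\neq0$ satisfy \eqref{n1}--\eqref{n3}. If $\eta\leq0$, then \eqref{n2} gives $s=0$. So $v\neq0$ and $\lambda^Tv\geq0$, and \eqref{n4} and \eqref{n3} give $\lambda^Tv=0$. If $\eta>0$, then \eqref{n3} gives $\lambda^Tv=-s$. So $v\neq0$, and \eqref{n4} and \eqref{n2} give $s=0$. In both cases, $v$ is a nonzero solution of LCP$(T,C_0,d')$. The result follows on taking $d=0$ and $d>0$.
\end{proof}

\section{The Case of Rank $r$: Classification by Signs}\label{secsigns}

\subsection{Definition and the Main Result}

\begin{defn}
A finite family of real polynomials in the entries of a matrix {\it classifies} a set $\mathcal S\subseteq\R^{n\times n}$ if the following holds: whenever each polynomial has the same sign ($+$, $0$ or $-$) at two members of $\mathcal S$, either both are Karamardian or neither is. The {\it total degree} of the family is the sum of the degrees of its members. We write $D(n,r)$ for the least total degree needed for the matrices of rank $r$, and $D_{\#}(n,r)$ for that needed for the $P_{\#}$-matrices of rank $r$.
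\end{defn}

Note that the rule by which the signs are combined is arbitrary. Here is our main result.

\begin{thm}\label{main}
For every $r\geq3$ there are constants $n_r$ and $c_r$ such that, for all $n\geq n_r$,
$$\frac{1}{4r}\binom{n}{r^2-r}\ \leq\ D_{\#}(n,r)\ \leq\ D(n,r)\ \leq\ c_r\,n^{r^2-r}.$$
\end{thm}

There are only $O(n^{2r})$ minors of order at most $r$. So, for $r\geq4$ and large $n$, the minors and the trace do not classify even the $P_{\#}$-matrices of rank $r$. For general matrices they fail already in order three, as the next example shows. Its cyclic pattern underlies the proof of the lower bound.

\begin{ex}
For $1\leq t\leq2$, let $M_t=\begin{pmatrix}-1&4&-t\\-t&-1&4\\4&-t&-1\end{pmatrix}$. Up to sign, its minors of order two are $1+4t$, $16-t$ and $t^2+4$, and $\det M_t=(3-t)(t^2+3t+21)$. So the trace and every minor have the same sign at $M_1$ and $M_2$.

For any $d>0$ there is $j$ with $d_{j+1}\geq d_j$ (indices modulo $3$), and then $d_je_j$ solves LCP$(M_1,d)$. Thus $M_1$ is not Karamardian. Now suppose that $z\neq0$ solves LCP$(M_2,\theta e)$ with $\theta\geq0$, and put $y=M_2z+\theta e$. Since $e^TM_2=e^T$, the vector $z$ is not positive. By cyclic symmetry, we may take $z_1>0=z_3$. Then $y_1=0$ and $y_2=y_2-y_1=-z_1-5z_2<0$, a contradiction. Thus $M_2$ is Karamardian.
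\end{ex}

\subsection{The Lower Bound}
Here is the plan. We construct $P_{\#}$-matrices whose witnesses are cut out by $r$ linear inequalities, each depending on its own $r-1$ coordinates of $\R^n$. The witnesses disappear across a hypersurface which involves all these $r^2-r$ coordinates. Every classification must detect this hypersurface, for every choice of the coordinates.

Fix $r\geq3$, and read the indices $i,j$ modulo $r$. With $Pe_j=e_{j+1}$, let
$$M_0=(m_{ij})=9ee^T-10(I+P)+P^2.$$
Thus $m_{jj}=m_{j+1,j}=-1$, and every other entry is $9$ or $10$. For an invertible $M\in\R^{r\times r}$ and for $U\in\R^{n\times r}$ of rank $r$, put
$$G=U^TU,\qquad A(M,U)=UG^{-1}MG^{-1}U^T,\qquad C=\{z:Uz\geq0\}.$$
The matrix $A=A(M,U)$ has range $R(U)$ and satisfies $AU=UG^{-1}M$ and $U^TAU=M$. By Lemma \ref{coord}, it is Karamardian if and only if $(M,C)$ is regular. We label the first $r^2-r$ rows of $U$ as $u_{ij}^T$, where $i\neq j$.

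\begin{lem}\label{base}
For all large $n$ there is $U_0\in\R^{n\times r}$, with $u_{ij}=e_i$ and all other rows positive, such that $A(M,U)$ is a $P_{\#}$-matrix of rank $r$ for all $(M,U)$ near $(M_0,U_0)$.
\end{lem}
\begin{proof}
The eigenvalues of $M_0$ are $9r-19$ and $\omega^2-10(1+\omega)$, where $\omega^r=1\neq\omega$. The latter number equals $1$ if $\omega=-1$, and is not real otherwise. So $M_0$ has no eigenvalue in $(-\infty,0]$. Also, $e^TM_0=(9r-19)e^T$.

We claim that each $z\neq0$ admits $v>0$ with $(v^Tz)(v^TM_0z)>0$. If $e^Tz\neq0$, take $v=e$. Otherwise $e^TM_0z=0$, too. As $M_0z$ is not a nonpositive multiple of $z$, some $v'$ has a positive inner product with both $z$ and $M_0z$. Take $v=e+\epsilon v'$ with a small $\epsilon>0$.

By compactness, there are $v_1,\dots,v_m>0$ such that $\max_l(v_l^Tz)(v_l^TM_0z)>0$ on the unit sphere. For $n\geq r^2-r+m$, let the remaining rows of $U_0$ be $\delta v_1^T,\dots,\delta v_m^T$ and copies of $\delta e^T$. As $\delta\to0$, we have $G^{-1}M_0\to M_0/(r-1)$. So, for a small fixed $\delta>0$, the vector $(U_0z)*(U_0G^{-1}M_0z)$ has a positive entry for every unit vector $z$. By compactness again, this persists near $(M_0,U_0)$.
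\end{proof}

We call $(M_0,U_0)$ the {\it base point}. In the rest of this subsection, $(M,U)$ lies in a sufficiently small neighbourhood of it. Define vectors $g_j$, and $h_{ij}$ for $i\neq j$, by
\begin{equation}\label{gh}
u_{lj}^Tg_j=0,\quad e_j^Tg_j=1;\qquad u_{lj}^Th_{ij}=\delta_{li},\quad h_{ij}^TMg_j=0\qquad(l\neq j),
\end{equation}
and write $h_j=h_{j+1,j}$. At the base point these systems are nonsingular, with $g_j=e_j$, $h_{ij}=e_i+m_{ij}e_j$ and $h_j=e_{j+1}-e_j$. By continuity,
\begin{equation}\label{neg}
g_j^TMg_j<0\quad\text{and}\quad h_j^TMh_j<0.
\end{equation}
Next, define numbers $\alpha_1,\dots,\alpha_r$ and $\Delta$ by
\begin{equation}\label{delta}
\sum_j\alpha_jh_j=\Delta e,\qquad\sum_j\alpha_j=1.
\end{equation}
This system is also nonsingular at the base point, where $\alpha_j=1/r$ and $\Delta=0$. So $\alpha_j>0$, and $\Delta$ is a rational function of $M$ and the $u_{ij}$ alone.

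Finally, consider the simplices
$$S_j=\{z:~e^Tz=1,~z_j\geq3/4,~u_{ij}^Tz\geq0\text{ for all }i\neq j\},$$
whose vertices depend continuously on $U$. We say that $U$ is {\it separated} if, for each $j$, every row of $U$ other than the $u_{ij}^T$ $(i\neq j)$ is positive on $S_j$. This is an open condition, and it gives $S_j\subseteq C$.

Separated matrices exist arbitrarily near $U_0$. To see this, replace each $u_{ij}$ in $U_0$ by $e_i-\epsilon e_j$, with a small $\epsilon>0$. Let $z\in S_j$, $j'\neq j$ and $i\neq j'$. If $i\neq j$, then $u_{ij'}^Tz=u_{ij}^Tz+\epsilon(z_j-z_{j'})>0$. If $i=j$, then $u_{ij'}^Tz$ is close to $z_j\geq3/4$. The positive rows are positive on $S_j$, by continuity.

\begin{lem}\label{local}
Let $(M,U)$ be near the base point, with $U$ separated. Then $(M,C)$ is regular if and only if $\Delta<0$.
\end{lem}
\begin{proof}
For $i\notin\{j,j+1\}$, put $k_{ij}=h_{ij}-(m_{ij}-4)g_j$. This vector satisfies $u_{lj}^Tk_{ij}=\delta_{li}$, and it equals $e_i+4e_j$ at the base point. For these $i$, each of $g_j$, $h_{ij}$ and $k_{ij}$ has a positive multiple in $S_j$, and so lies in $C$. Observe also that $e\in C$, and that every unit vector of $C$ is close to $\R^r_+$. Hence all vectors near $e/r$ lie in $\inte(C^*)$.

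Let $q\in\inte(C^*)$ satisfy $h_j^Tq\geq0$ for some $j$. By \eqref{gh} and \eqref{neg},
$$q=\sum_{i\neq j}(h_{ij}^Tq)\,u_{ij}-tMg_j,\qquad t=-\frac{g_j^Tq}{g_j^TMg_j}>0.$$
All the coefficients $h_{ij}^Tq$ are nonnegative. So $tg_j$ solves LCP$(M,C,q)$, and $q$ is not a witness.

For the converse, we first locate the possible solutions. If $z\geq0$ and $e^Tz=1$, then $z^TM_0z\geq4-5|z|^2$, since $m_{il}+m_{li}\geq8$ for $i\neq l$. So $z^TM_0z\leq0$ gives $z_j\geq4/5$ for some $j$. In that case, for $i\notin\{j,j+1\}$,
$$(e_i+4e_j)^TM_0z\geq5z_j-5(1-z_j)\geq3.$$
By compactness, the following holds near the base point: if $z\in C$, $e^Tz=1$ and $z^TMz\leq0$, then there is $j$ such that $z\in S_j$ and $k_{ij}^TMz>0$ for all $i\notin\{j,j+1\}$.

Now let $z\neq0$ solve LCP$(M,C,q)$ with $q\in C^*$, and scale $z$ and $q$ so that $e^Tz=1$. Then $z^TMz=-q^Tz\leq0$; choose $j$ as above. The vector $y=Mz+q$ is a nonnegative combination of rows of $U$ that vanish at $z$. As $U$ is separated, $y=\sum_{i\neq j}w_iu_{ij}$, with $w_i\geq0$ and $w_iu_{ij}^Tz=0$. For $i\notin\{j,j+1\}$, we have $w_i=k_{ij}^Ty\geq k_{ij}^TMz>0$, and so $u_{ij}^Tz=0$. Therefore $z=ag_j+bh_j$ with $b=u_{j+1,j}^Tz\geq0$, and
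$$0\leq w_{j+1}=h_j^Ty=b\,h_j^TMh_j+h_j^Tq.$$
By \eqref{neg}, $h_j^Tq\geq0$. If $q=0$, then we get $b=0$ and $z^TMz<0$, which is impossible.

We have shown that the homogeneous problem has only the zero solution, and that the witnesses are the vectors $q\in\inte(C^*)$ with $h_j^Tq<0$ for all $j$. For such a vector, \eqref{delta} gives $\Delta\,e^Tq<0$, so that $\Delta<0$. On the other hand, the system $h_j^Tq=\Delta'$ (for all $j$), $e^Tq=1$, in the unknowns $(q,\Delta')$, is nonsingular at the base point. It has a solution with $q$ near $e/r$, and \eqref{delta} gives $\Delta'=\Delta$. If $\Delta<0$, this $q$ is a witness.
\end{proof}

\begin{lem}\label{deriv}
Near the base point, the gradient of $\Delta$ with respect to $M$ is nonzero, and so is its gradient with respect to each $u_{ij}$.
\end{lem}
\begin{proof}
It suffices to compute at the base point. A dot denotes a directional derivative. Since $e^Th_j=0$ there, \eqref{delta} gives $r^2\dot\Delta=\sum_je^T\dot h_j$. Write
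$$e=-M_0e_j+\sum_{i\notin\{j,j+1\}}(1+m_{ij})e_i.$$
Differentiating \eqref{gh}, we obtain $\dot g_j=-\sum_{i\neq j}(e_j^T\dot u_{ij})e_i$ and
$$e^T\dot h_j=h_j^T(\dot Me_j+M_0\dot g_j)-\sum_{i\notin\{j,j+1\}}(1+m_{ij})\,h_j^T\dot u_{ij}.$$
Now vary one argument at a time. The direction $\dot M=e_2e_1^T$ gives $r^2\dot\Delta=1$. The direction $\dot u_{ij}=e_{j+1}$, for $i\notin\{j,j+1\}$, gives $-(1+m_{ij})$. The direction $\dot u_{j+1,j}=e_j$ gives $1+m_{j,j+1}$. None of these numbers is zero.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Let $\mathcal F$ classify the $P_{\#}$-matrices of order $n$ and rank $r$. For $f\in\mathcal F$, the function $(\det G)^{2\deg f}f(A(M,U))$ is a polynomial in $(M,U)$ of degree at most $4r\deg f$, with the same sign as $f(A(M,U))$. Let $F$ be the product of those among these polynomials that are not identically zero. It suffices to show that $\deg F\geq\binom{n}{r^2-r}$.

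By Lemma \ref{deriv} and the implicit function theorem, there is a point $\xi=(M,U)$, as near the base point as we wish, with $U$ separated and $\Delta(\xi)=0$. Every zero of $\Delta$ near $\xi$ is a limit of points with $\Delta<0$. By Lemmas \ref{base} and \ref{local}, these points give Karamardian $P_{\#}$-matrices, while the zero itself gives a $P_{\#}$-matrix which is not Karamardian. So the signs of $\mathcal F$ are not locally constant there. Hence $F$ vanishes at all zeros of $\Delta$ near $\xi$.

Write $\Delta$ as a quotient of polynomials in $M$ and the $u_{ij}$, with a denominator that is nonzero at $\xi$. Since $\nabla\Delta(\xi)\neq0$, exactly one irreducible factor $\varphi$ of the numerator vanishes at $\xi$, and $\nabla\varphi(\xi)$ is a nonzero multiple of $\nabla\Delta(\xi)$. By Lemma \ref{deriv}, $\varphi$ involves each of the first $r^2-r$ rows of $U$. It involves no other row.

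We claim that $\varphi$ divides $F$. Choose a variable $t$ with $(\partial\varphi/\partial t)(\xi)\neq0$. If the claim were false, then by Gauss's lemma, some polynomial combination $a\varphi+bF$ would be a nonzero polynomial not involving $t$. But the zeros of $\varphi$ near $\xi$ project onto an open set in the remaining variables, and $a\varphi+bF$ vanishes at these zeros. This is a contradiction.

Permuting the rows of $U$ changes $A(M,U)$ by a permutation similarity. This preserves the $P_{\#}$-property and, by Lemma \ref{coord}, the Karamardian property. So the argument applies with any set of $r^2-r$ rows in place of the first ones. For each such set, $F$ has an irreducible factor that involves precisely those rows. Different sets give nonproportional factors, and the bound follows.
\end{proof}

\subsection{The Upper Bound}\label{secupper}
We need a basic fact on oriented matroids \cite[Chapters 1 and 3]{om}. Let $X$ be a finite list of vectors spanning an oriented Euclidean space $V$ of dimension $r$. Then the signs of the determinants of the $r$-tuples from $X$ determine the ranks of all sublists, the sign vectors of all linear dependences of $X$, and the set of sign vectors of $(x^Tq)_{x\in X}$, as $q$ varies over $V$.

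\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Let $A$ have rank $r$ and put $V=R(A)$. All the vectors defined below have entries that are polynomials in $A$, of degree bounded in terms of $r$.

{\it Step 1: The polynomials.} The sum of the matrices $A_J\adj(A_J^TA_J)A_J^T$, over all submatrices $A_J$ formed by $r$ columns, is a positive multiple of the orthogonal projection onto $V$. Let $p_1,\dots,p_n$ be its columns, and let $p_0$ be their sum. For $I=(i_1,\dots,i_{r-1})\in\{1,\dots,n\}^{r-1}$, put $B_I=(p_{i_1},\dots,p_{i_{r-1}},p_0)$. Let $b_1,\dots,b_r$ be the columns of $B_I\adj(B_I^TB_I)$. They are all zero if $B_I$ has dependent columns. Otherwise they form a positive multiple of the dual basis of $V$. In that case, for $0\leq j<r$,
$$V_j:={\rm span}\{b_{j+1},\dots,b_r\}=\{x\in V:x_{i_1}=\dots=x_{i_j}=0\},$$
and we set $V_r=\{0\}$.

For $1\leq j\leq r$, let $h_{I,j}$ be the formal determinant with first row $(b_j,\dots,b_r)$ and further rows $(b_j^TAb_l,\dots,b_r^TAb_l)$, $j<l\leq r$. When $B_I$ is a basis, $h_{I,j}$ lies in $V_{j-1}\cap(AV_j)^{\perp}$, and spans this space if it is a line. Put $g_I=h_{I,r}=b_r$.

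Let $X$ be the list consisting of $p_1,\dots,p_n$ and all the vectors $Ag_I$ and $h_{I,j}$. It has $O(n^{r-1})$ members. Our family consists of:\\
$(i)$ the inner products $x^Tx'$, for $x,x'\in X$;\\
$(ii)$ the determinants $\det(B_I^TB_{I'})$;\\
$(iii)$ the determinants $\det(B_I^TY)$, where $Y$ is an $r$-tuple from $X$, and either $I$ is the label of a member of $Y$, or $Y$ consists of vectors $p_i$ only.\\
Since $2r-1\leq r^2-r$, its total degree is $O(n^{r^2-r})$.

The signs in $(ii)$ tell which $B_I$ are bases. If none is, then $p_0=0$, so that $e\perp V$ and $K=\{0\}$. Otherwise, orient $V$ by the first such basis. Then $(ii)$ gives the orientation of every basis $B_I$, and $(iii)$ gives the sign of the determinant of every $Y$. (If a member of $Y$ has label $I$ and $B_I$ is not a basis, then that member is zero.) Thus the fact quoted above applies to $X$.

{\it Step 2: The faces and the homogeneous problem.} By $(i)$, we know the sign of each coordinate of each $g_I$. Every extreme ray of $K$ is generated by some $g_I$, since its span is cut out of $V$ by $r-1$ coordinate equations and $p_0$ is positive on it. So the nonzero nonnegative $g_I$ generate $K$. Their zero patterns determine the nonzero faces $F$ of $K$, the generators in each, and the coordinates that vanish on each.

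Let $F^{\diamond}$ be the cone generated by the $p_i$ for which $x_i=0$ on $F$. This is the face of $K^*\cap V$ conjugate to $F$, and its span is $V\cap F^{\perp}$. Only the projection of $q$ onto $V$ matters in LCP$(A,K,q)$, so let $q\in V$. A vector $x\neq0$ is a solution if and only if $x\in F$ and $Ax+q\in F^{\diamond}$ for some nonzero face $F$. For $q=0$, this amounts to a linear dependence among the $Ag_I$ and the $p_i$, with prescribed sign conditions. Hence our signs decide whether the homogeneous problem has a nonzero solution.

{\it Step 3: The witnesses.} A vector $q\in V\cap\inte(K^*)$ lies in no $F^{\diamond}$ with $F\neq\{0\}$. So it is a witness exactly when it avoids all the closed cones
$$W(F)=F^{\diamond}-AF,\qquad F\neq\{0\}.$$
Let $\mathcal O$ be the set of $q\in V\cap\inte(K^*)$ that avoid the cones $W(F)$ of dimension $r$. As $\mathcal O$ is open in $V$, a witness exists if and only if $\mathcal O\neq\emptyset$. Our signs tell which $W(F)$ have dimension $r$.

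For such a face, $(y,x)\mapsto y-Ax$ is a linear isomorphism from $F^{\diamond}\times F$ onto $W(F)$. Therefore each facet of $W(F)$ has the form $F_2^{\diamond}-AF_1$, where $F_2$ is a face of $K$ and $F_1$ is a facet of $F_2$, possibly $\{0\}$. Its normal line in $V$ is ${\rm span}(F_2)\cap(AF_1)^{\perp}$. Choose $I$ and $j$ so that $V_{j-1}={\rm span}(F_2)$, $V_j={\rm span}(F_1)$, and $V_{r-1}$ is spanned by an extreme ray of $K$. Then $B_I$ is a basis and $h_{I,j}$ spans the normal line.

Consequently, $W(F)$ is the intersection of the half-spaces $x^Tq\geq0$, over those $x\in\pm X$ that are nonnegative on its generators. These $x$ are known from $(i)$. Also, $q\in\inte(K^*)$ means that $g_I^Tq>0$ for all the generators $g_I$ of $K$. So membership in $\mathcal O$ is a known condition on the sign vector of $(x^Tq)_{x\in X}$. The set of these sign vectors is known, too. Hence our signs decide whether $\mathcal O$ is empty, and the proof is complete.
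\end{proof}

\section{Recognizing Karamardian Matrices}\label{sectime}
A large classification does not by itself rule out a fast algorithm, since an algorithm need not evaluate every polynomial. In this section we show that, under a standard hypothesis, running time also requires an exponent of order $r^2$.

Throughout, matrices are rational and $\ell$ is their binary encoding length. By the sparsification lemma \cite{ipz}, the {\it Exponential Time Hypothesis} (ETH) is equivalent to the following statement: there is $\delta>0$ such that satisfiability of $3$-CNF formulas with at most $\nu$ variables and at most $\nu$ clauses cannot be decided in time $O(2^{\delta\nu})$.

\begin{thm}\label{time}
$(a)$ Whether a matrix of order $n$ and rank $r\geq1$ is Karamardian can be decided in time $(\min\{n^r,2^n\})^{O(r)}\ell^{O(1)}$.\\
$(b)$ Assume ETH. There are $c>0$ and $r_0$ such that, for each fixed $r\geq r_0$, no algorithm decides this for the matrices in $\bigcup_n\T(n,r)$ in time $O(\ell^{cr^2})$.\\
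$(c)$ The problem is NP-hard on $\bigcup_n\T(n,n-1)$. Under ETH, there is $c>0$ such that it cannot be solved on this class in time $2^{cn^2}\ell^{O(1)}$.
\end{thm}

Two familiar devices enter the proof. Networks of the maps $t\mapsto t_+$ can be written as triangular complementarity problems (see \cite{afmp}), and iterated tent maps give exponentially many oscillations with few operations (see \cite{bd,tel}). The difficulty here is that a witness may be any interior vector of the dual cone, and so it may disturb every step of the computation. We arrange that a large disturbance creates a nonzero solution.

\subsection{From Circuits to Regular Pairs}
A {\it circuit} is a sequence of {\it gates}. Each gate applies a continuous piecewise affine function $\R\to\R$ to an affine function of the inputs and of the earlier gates. The output is an affine function of the inputs and the gates. All data are rational, and the pieces of each gate are listed explicitly.

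\begin{pro}\label{realize}
Let $\Phi(u,t)$, $u\in\R^m$, $t\in\R$, be given by a circuit with $s\geq1$ gates, and let $N$ be a power of two. In time polynomial in $N$ and the encoding length of the circuit, one can construct a matrix $M$ of order $O(m+s)$ and inequalities defining a pointed polyhedral cone $C\neq\{0\}$, with the following properties.\\
$(i)$ If some $u\in[0,1]^m$ has $\Phi(u,i)\leq0$ for all $i\in\{0,\dots,N\}$, then $(M,C)$ is regular.\\
$(ii)$ If every $u\in[0,1]^m$ has $\Phi(u,i)\geq1$ for some $i\in\{0,\dots,N\}$, then $(M,C)$ is not regular.\\
If every gate has at most three pieces, then one may instead take $C$ to be the nonnegative orthant and $M$ to be as in Proposition \ref{nullone}, of order $O(m+s+\log N)$.
\end{pro}
\begin{proof}
For a positive integer $a$ and $y\in[0,1]$, put $Z_a(y)=\dist(ay,2\mathbb Z)$. This function maps $[0,1]$ onto itself, has $a$ pieces, and satisfies $Z_a\circ Z_b=Z_{ab}$. As a gate, it is extended affinely outside $[0,1]$.

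{\it Step 1: A continuous parameter.} Let $\Gamma$ bound both $|\Phi|$ and the Lipschitz constant of $\Phi$ on $[0,1]^m\times[0,N]$. For $t\in[1,3]$, put $\theta=N(t-2)_+$ and
$$\Phi_1(u,t)=4\big[\Phi(u,\theta)-\Gamma\dist(\theta,\mathbb Z)-\Gamma(2-t)_+\big]-1.$$
The term $\dist(\theta,\mathbb Z)=\frac12Z_{2N}(\theta/N)$ takes one gate, or $O(1+\log N)$ gates with two pieces. We always have $\Phi_1(u,1)\leq-1$. In case $(i)$, some $u$ has $\Phi_1(u,t)\leq-1$ for all $t$. In case $(ii)$, every $u$ has $\Phi_1(u,t)\geq3$ for some $t$.

{\it Step 2: Gates as projections.} Each gate function has the form $\phi(y)=a+by+\sum_i\gamma_i|y-y_i|$. If it has at most three pieces, we express it exactly through at most two projections onto $\R_+$. In general, $\phi(y)=a+by+\psi_+(y,1)-\psi_-(y,1)$, with the polygonal norms
$$\psi_{\pm}(y,\kappa)=|y|+|\kappa|+\sum_i(\pm\gamma_i)_+\,|y-y_i\kappa|.$$
The number of linear pieces of these norms is at most a constant times that of $\phi$.

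Let $\psi$ be such a norm, with $\psi(\xi)\leq\mu|\xi|$, and let $0<\epsilon\leq1/\mu$. Let $(\xi',v)$ be the Euclidean projection of $(\xi,0)$ onto the epigraph of $\epsilon\psi$, a pointed polyhedral cone in $\R^3$. Comparison with the point $(\xi,\epsilon\psi(\xi))$ gives $|\xi'-\xi|^2+v^2\leq\epsilon^2\psi(\xi)^2$. As $v\geq\epsilon\psi(\xi')$, we get
$$(1-\epsilon\mu)\,\psi(\xi)\leq v/\epsilon\leq\psi(\xi).$$
Replace each $\psi_{\pm}$ by this approximation. By induction over the gates, the output changes on $[0,1]^m\times[1,3]$ by at most $\epsilon\Gamma'$, where $\Gamma'$ is independent of $\epsilon$ and has polynomially many digits. Take $\epsilon\leq1/\Gamma'$, and multiply all constant terms by a new input $\kappa$.

In either case we obtain a network
$$x_j=\pi_j(a_j),\qquad1\leq j<p,$$
where $\pi_j$ is the projection onto a cone $C_j$ of dimension one or three, and $a_j$ is linear in $(\kappa,u,t,x_1,\dots,x_{j-1})$. Its output $\Psi(\kappa,u,t)$ is positively homogeneous. For $u\in[0,1]^m$ and $t\in[1,3]$, it has these properties:
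\begin{itemize}
\item $\Psi(1,u,1)\leq0$ for all $u$;
\item in case $(i)$, some $u^*$ has $\Psi(1,u^*,t)\leq0$ for all $t$;
\item in case $(ii)$, every $u$ has $\Psi(1,u,t)\geq2$ for some $t$.
\end{itemize}
Let $-a_p$ be the linear form that gives the output, and put $C_p=\R_+$. Let $\iota_j$ be the last coordinate vector in the space of $C_j$. Since $\epsilon\psi(\xi)\leq|\xi|$, we have, for all $a$, all $\lambda\geq2|a|$ and all $d\in C_j^*$,
\begin{equation}\label{cones}
a+\lambda\iota_j\in C_j,\qquad\iota_j^Td\geq|d|/2,\qquad|\pi_j(a-d)|\leq|a|.
\end{equation}
The second statement follows from the first with $a=-d$. The third holds because $x=\pi_j(a-d)$ satisfies $|x|^2=x^T(a-d)\leq x^Ta$.

{\it Step 3: The matrix.} The variables are $z_1,z_2,x_0,\rho,\sigma\in\R_+$, $w\in\R^m_+$ and $x_j\in C_j$ for $1\leq j\leq p$. Let $C$ be the product of these cones. In the forms $a_j$, substitute
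$$\kappa=z_2-\rho,\qquad t=z_2-\sigma,\qquad u=\kappa e-w.$$
The rows of $M$ are the following linear forms:
$$\begin{array}{c|l}
\text{variable}&\text{row of }M\\ \hline
z_1&z_2-z_1\\
z_2&f:=z_2-2z_1+\Lambda_1(x_0-z_2)+\Lambda\sum_{1\leq j<p}\iota_j^TF_j+\Lambda_2F_p\\
x_0&x_0-(z_2-z_1)\\
\rho&\rho-(2z_2-z_1)\\
\sigma&\sigma-(z_2-3\kappa)\\
w&w-\kappa e\\
x_j&F_j:=x_j-a_j-\lambda_jx_0\iota_j
\end{array}$$
The constants are chosen below. When every $C_j$ is $\R_+$, this matrix has the form required in Proposition \ref{nullone}.

Let $d=(\alpha,\beta,d_0,d_{\rho},d_{\sigma},d_w,d_1,\dots,d_p)\in C^*$. Given $z_1$ and $z_2$, the complementarity conditions of the other variables determine them one after another, as projections. For instance, $x_j=\pi_j(a_j+\lambda_jx_0\iota_j-d_j)$. In this way $f$ becomes a globally Lipschitz function of $(z_1,z_2,d)$. The condition for $z_1$ leaves two paths, each parametrized by $\tau\geq0$:
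$$\text{I}:~(z_1,z_2)=(\alpha+\tau,\tau),\qquad\qquad\text{II}:~(z_1,z_2)=(0,\tau).$$
On path I we have $x_0=0$ and
\begin{equation}\label{inputs}
\kappa=\min\{\tau,\alpha+d_{\rho}\},\quad t=\min\{\tau,3\kappa+d_{\sigma}\},\quad u_i=\min\{\kappa,(d_w)_i\}.
\end{equation}
By \eqref{cones}, and since projections are nonexpansive, there is $B\geq1$, depending only on the network, such that on path I
\begin{equation}\label{B}
\sum_{j=1}^p|F_j|\leq B\tau,\qquad|a_p+\Psi(\kappa,u,t)|\leq B\max_{1\leq j\leq p}|d_j|.
\end{equation}
On path II, \eqref{cones} gives $|a_j|\leq B_j\tau$, where $B_j$ depends only on the network and on $\lambda_1,\dots,\lambda_{j-1}$. We successively set $\lambda_j=4B_j+2$, and we put
$$\Lambda=4B+4,\qquad\Lambda_1=\Lambda B,\qquad\Lambda_2=6\Lambda_1+6.$$
All these bounds come from linear recurrences in the norms of the data, and are computable in polynomial time.

At $\tau=0$ we have $f=-2\alpha$ on path I, while all the variables vanish on path II. A point of either path is a solution if and only if $f+\beta\geq0$, with equality when $\tau>0$. By continuity, $d\in\inte(C^*)$ is a witness if and only if
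\begin{equation}\label{wit}
f+\beta<0\text{ all along path I}\quad\text{and}\quad f+\beta>0\text{ all along path II}.
\end{equation}

If $d=0$, then on path I the inputs \eqref{inputs} vanish, and $f=-(1+\Lambda_1)\tau$. On path II we then have $x_0=\tau$ and $F_j\in C_j^*$, so that $f\geq\tau$. Hence the homogeneous problem has only the zero solution.

{\it Step 4: Case $(i)$.} First take $\alpha=\beta=1$, $d_w=u^*$, and all the other components of $d$ equal to zero. As above, $f+\beta\geq1$ on path II. On path I, for $\tau\leq1$, the input $(\kappa,u,t)$ has the form $\tau(1,u',1)$ with $u'\in[0,1]^m$. For $\tau\geq1$, it is $(1,u^*,\min\{\tau,3\})$. So $\Psi\leq0$ throughout, and $F_p=0$. Now \eqref{B} gives $f+\beta\leq-1$. Keeping $\alpha$ and $\beta$ fixed, move $d$ slightly into $\inte(C^*)$. As $f$ is globally Lipschitz, \eqref{wit} holds, and we have a witness.

{\it Step 5: Case $(ii)$.} Suppose that $d$ is a witness, scaled so that $\alpha+d_{\rho}=1$. The start of path I gives $\beta<2\alpha$. Put $D=\max_{0\leq j\leq p}|d_j|$, and consider $\tau=2D$ on path II. There $x_0=2D-d_0\geq D$ and $|a_j-d_j|\leq(2B_j+1)D$. By \eqref{cones}, each $\pi_j$ fixes its argument, so $F_j=-d_j$ for all $j$. Using \eqref{cones} again,
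$$-\beta<f\leq2D-\Lambda D/2=-2BD.$$
Therefore $BD<\alpha\leq1$.

Let $u_i=\min\{1,(d_w)_i\}$, and choose $\tau\in[1,3]$ with $\Psi(1,u,\tau)\geq2$. At this point of path I, the input \eqref{inputs} is $(1,u,\tau)$. By \eqref{B}, $F_p\geq-a_p\geq1$, and
$$f\geq-2\alpha-\tau-2\Lambda_1\tau+\Lambda_2\geq1.$$
This contradicts \eqref{wit}.
\end{proof}

\subsection{Proof of Theorem \ref{time}}
$(a)$ We use the description in Subsection \ref{secupper}, whose geometric part is valid for every $r\geq1$. Put $m=\min\{n^r,2^n\}$. Each nonzero face of $K$ is cut out by fewer than $r$ coordinate equations. So there are at most $m$ such faces, and they can be listed by linear programming. One linear program for each face settles the homogeneous problem.

There are at most $nm$ pairs $F_1\subset F_2$ in which $F_1$ is a facet of $F_2$. The hyperplanes that they define in $V$ contain all the facets of $K^*\cap V$ and of the $r$-dimensional cones $W(F)$. These hyperplanes divide $V$ into $O((nm+1)^r)$ open cells. Inserting them one at a time, we find a point in each cell by linear programming. The open set $\mathcal O$ is nonempty if and only if it contains one of these points.

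\medskip
For the lower bounds, take a formula with at most $\nu$ variables and at most $\nu$ clauses, each having three literals (repetitions allowed). Let $N$ be the power of two with $\nu\leq N<2\nu$, and list the clauses, with repetitions, as $0,\dots,N$. Let $k,h$ be positive integers with $k^2h\geq\nu$. Label the variables by distinct triples $(j,a,b)$, where $0\leq j,a<k$ and $0\leq b<h$.

A vector $u=(u_0,\dots,u_{k-1})\in[0,1]^k$ encodes the assignment in which $(j,a,b)$ is true exactly when $Z_{2^{ah+b}}(u_j)>1/2$. Every assignment has an encoding in which all these values differ from $1/2$ by at least $2^{-kh-1}$. To construct $u_j$, start with $y_{kh}=1/2$. For $l=kh-1,\dots,0$, put $y_l=y_{l+1}/2$ or $y_l=1-y_{l+1}/2$, according to the required truth value, and take $u_j=y_0$. Then $Z_{2^l}(u_j)=y_l$, which is an odd multiple of $2^{l-kh-1}$.

The function
$$\sel(y_0,\dots,y_{k-1};j)=\sum_l(y_l-|j-l|)_+$$
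uses $2k$ gates, and equals $y_j$ when $y\in[0,1]^k$ and $j\in\{0,\dots,k-1\}$. Let $\zeta$ be a gate with $O(2^h)$ pieces such that, for $y\in[0,1]$ and $0\leq b<h$,
$$\zeta(4b+y)=Z_{2^b}(y),\qquad\zeta(4b+2+y)=1-Z_{2^b}(y).$$
Fix one of the three positions in a clause. Suppose that clause $i$ has the variable $(j,a,b)$ in this position. Define three tables by $j(i)=j$, $a(i)=a$, and $b'(i)=4b$ or $4b+2$, according as the literal is positive or negative. Each table is a single gate, by interpolation. Compute
$$v=\sel(u;j(i)),\qquad y=\zeta\Big(b'(i)+\sel\big(v,Z_{2^h}(v),\dots,Z_{2^{(k-1)h}}(v);a(i)\big)\Big),$$
obtaining the arguments of $\sel$ by iterating $Z_{2^h}$. If the literal is false, then $y\leq1/2$. If it is true and $u$ is an encoding as constructed above, then $y\geq1/2+2^{-kh-1}$. With $y^{(1)},y^{(2)},y^{(3)}$ denoting the values for the three positions, put
$$\Phi(u,i)=1-2^{kh+1}\sum_{l=1}^3\big(y^{(l)}-1/2\big)_+.$$
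This circuit has $O(k)$ gates. It satisfies condition $(i)$ of Proposition \ref{realize} if the formula is satisfiable, and condition $(ii)$ otherwise.

\medskip
$(b)$ Proposition \ref{realize} and Theorem \ref{universal} give a matrix in some $\T(n,r')$ that is Karamardian exactly when the formula is satisfiable. For an absolute constant $\gamma$, we have $r'\leq\gamma k$, and the construction takes time at most $(2^hk\nu)^{\gamma}$. Given $r\geq\gamma$, take $k=\lfloor r/\gamma\rfloor\geq r/(2\gamma)$ and $h=\lceil\nu/k^2\rceil$. Raise the rank to $r$ by Remark \ref{pad}. For large $\nu$, both the construction time and $\ell$ are at most
$$2^{2\gamma\nu/k^2}\leq2^{8\gamma^3\nu/r^2}.$$
Let $c=\delta/(8\gamma^3)$, and choose $r_0\geq\gamma$ with $cr_0^2\geq1$. For $r\geq r_0$, an algorithm with running time $O(\ell^{cr^2})$ would decide satisfiability in time $O(2^{\delta\nu})$, contrary to ETH.

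\medskip
$(c)$ Take $h=1$ and $k=\lceil\sqrt{\nu}\,\rceil$. All the gates other than the tables can now be taken to have at most three pieces. We replace each table $H$ by $O(k)$ such gates, as follows. Scale $H$ to have values in $[0,1]$, put $\bar k=2k$, and extend $H$ by zeros to $\{0,\dots,\bar k^2-1\}$. For $i$ in this range,
$$i'=\sum_{l=1}^{\bar k-1}\min\{1,(i-l\bar k+1)_+\}$$
equals $\lfloor i/\bar k\rfloor$. Compute the $\bar k$ gates $\chi_l=(1-|i'-l|)_+$, $0\leq l<\bar k$. The sums $H_j=\sum_l\chi_lH(l\bar k+j)$ need no further gates, and $H(i)=\sel(H_0,\dots,H_{\bar k-1};i-\bar ki')$.

Propositions \ref{realize} and \ref{nullone} now give, in time polynomial in $\nu$, a matrix in $\T(n,n-1)$ with $n=O(\sqrt{\nu})$ that is Karamardian exactly when the formula is satisfiable. Both assertions follow. \qed

\section{Concluding Remarks}
By Theorem \ref{known}, a $P_{\#}$-matrix with $K\neq\{0\}$ is Karamardian if it has rank one or nullity zero. We have shown that this fails already in rank two and nullity one, and Theorem \ref{ranges} identifies all the ranges on which it survives. For each fixed rank $r\geq3$, a classification by signs exists, and the exact exponent of its total degree is $r^2-r$, with or without the $P_{\#}$-property. Two matters are left open. Theorem \ref{main} requires $n$ to be large in terms of $r$, and we have not determined $D(n,r)$ when $r$ grows with $n$. Also, Theorem \ref{time} fixes the exponent of the running time, under ETH, only up to a constant factor.

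\end{document}
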